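# The complexity of computing the pseudospectral radius and the numerical radius of a banded or rank-structured matrix

Claude

*Autonomous unpublished manuscript*

The $\epsilon$-pseudospectral radius and the numerical radius of a matrix $A$ bound the transient growth of its powers. The level-set methods that compute them globally solve dense eigenvalue problems. We present a deterministic algorithm that computes both radii to within $\delta$ in $nb^{w-1}\,\mathrm{polylog}(n/\delta)$ bit operations, when $A$ has order $n$ and bandwidth $b$, $\|A\|\le 1$ and $\delta\le\epsilon\le1$. Here $w$ is the exponent of the matrix multiplication algorithm used, so up to logarithmic factors this is the cost of one banded Cholesky factorization. The bound extends to matrices given in hierarchical low-rank form, to the distance to instability, and to the $\mathbf H_\infty$ norm of structured systems with stability margin at least $\delta$. For Toeplitz matrices both radii are obtained in nearly linear time. We also prove a matching conditional lower bound. For bandwidth $n^\beta$ with any fixed $0<\beta\le1$, and cost polylogarithmic in $1/\delta$, the exponent $1+\beta(\omega-1)$ cannot be lowered unless triangles in a graph can be detected with an exponent below the matrix multiplication exponent $\omega$.

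*Keywords:* pseudospectral radius; numerical radius; $\mathbf H_\infty$ norm; band matrix; Toeplitz matrix; hierarchical matrix; bit complexity; triangle detection.

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$. The spectral radius $\rho(A)$ tells us whether the solutions of $x_{k+1}=Ax_k$ decay, but not how large they become first. For that purpose one uses the numerical radius and the $\epsilon$-pseudospectral radius,

$$r(A)=\max_{\|x\|=1}|x^*Ax|,\qquad \rho_\epsilon(A)=\max\{|z|:\sigma_{\min}(zI-A)\le\epsilon\}.$$

They satisfy $\|A^k\|\le2r(A)^k$ and $\|A^k\|\le\rho_\epsilon(A)^{k+1}/\epsilon$ (Trefethen & Embree, 2005). A companion quantity is

$$d(A)=\min_{|z|=1}\sigma_{\min}(zI-A),$$

which is the distance to instability when $\rho(A)<1$.

The numerical abscissa of $A$ is the largest eigenvalue of the Hermitian matrix $\operatorname{Re}A=(A+A^*)/2$. It can be found by bisection with Cholesky factorizations, each costing $O(nb^2)$ operations if $A$ has bandwidth $b$. The numerical radius

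$$r(A)=\max_{|z|=1}\lambda_{\max}(\operatorname{Re}(zA))\tag{1.1}$$

involves a whole circle of Hermitian matrices, and the maximum may be nearly attained at $n$ different places.

Mengi & Overton (2005) gave globally convergent algorithms for $r(A)$ and $\rho_\epsilon(A)$, building on Byers (1988), Boyd & Balakrishnan (1990) and He & Watson (1997). These algorithms and their refinements (Benner & Mitchell, 2019; Mitchell, 2023) examine a circle by solving a dense eigenvalue problem of order $2n$, at cost $O(n^3)$. Dense eigenvalue problems can now be solved in nearly matrix multiplication time (Banks *et al.*, 2023), but this still takes no account of structure.

The methods that do exploit structure have weaker guarantees. Low-rank and subspace iterations (Guglielmi & Overton, 2011; Aliyev *et al.*, 2017; Kressner *et al.*, 2018) may stop at local maximizers. Cutting planes converge globally to $r(A)$, but need on the order of $\delta^{-1/2}$ cuts for accuracy $\delta$ when the field of values is a disc centred at the origin (Mitchell, 2023). Ehrlich–Aberth iterations for tridiagonal quadratic eigenvalue problems (Plestenjak, 2006) cost order $n^2$ per sweep. Fast Hermitian eigensolvers (Gu & Eisenstat, 1995; Ou & Xia, 2021) treat one value of $z$ in (1.1) at a time.

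In this paper we show that the whole circle can be examined for the price of one banded Cholesky factorization, up to logarithmic factors. Let $\|A\|\le1$ and $\delta\le\epsilon\le1$. We compute $r(A)$, $\rho_\epsilon(A)$ and $d(A)$ to within $\delta$ in

$$nb^{w-1}\,\mathrm{polylog}(n/\delta)\tag{1.2}$$

bit operations, where $w=3$ for classical matrix multiplication and $w$ may be taken arbitrarily close to $\omega$. The algorithm is deterministic, and requires no simplicity of eigenvalues or regularity of pencils. It applies to every matrix given by a hierarchical representation of width $b$. With classical multiplication, the cost is nearly linear for Toeplitz matrices and nearly quadratic for matrices with a planar graph.

We then show that the dependence on $n$ and $b$ in (1.2) is conditionally optimal. A smaller exponent than $1+\beta(\omega-1)$ at any one bandwidth $n^\beta$, $0<\beta\le1$, with the same kind of dependence on $\delta$, would give an algorithm for triangle detection with exponent below $\omega$. The case $\beta=1$ is that of general dense matrices.

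The algorithm projects ever larger principal submatrices onto small subspaces, as in multilevel substructuring (Bennighof & Lehoucq, 2004). As the submatrices grow, the arcs on which the projections are valid shrink, a trade-off familiar from butterfly algorithms (Michielssen & Boag, 1996). The key estimate, Theorem 2.4, shows that a submatrix of order $m$ needs only about $m/b$ arcs, each with a subspace of dimension about $b$.

Section 2 develops the algorithm and applies it to the pseudospectral radius. Section 3 treats the numerical radius, related measures and particular classes of matrices. Section 4 contains the lower bound.

**Notation.** The norm is the 2-norm, and $F\succeq\mu$ means that $F-\mu I$ is positive semidefinite. An isometry is a matrix with orthonormal columns. We fix a bilinear algorithm with rational coefficients that multiplies $s_0\times s_0$ matrices using $s_0^w$ multiplications, $2<w\le3$. The infimum of the possible $w$ is $\omega$ (Bürgisser *et al.*, 1997, Chapter 15). Throughout, $0<\delta\le1/2$, and $\widetilde O$ hides a fixed power of $\log(n/\delta)$. Input numbers are in binary fixed-point form with $O(\log(n/\delta))$ bits.

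## 2. Computation of the pseudospectral radius

### 2.1 *Hierarchical representations*

Let $1\le b\le n$. A *cluster tree of width $b$* is a binary tree of height $\ell=O(\log n)$ whose nodes are subsets of $\{1,\dots,n\}$. The root is the whole set. A node with more than $b$ elements is the disjoint union of two nonempty children, and the other nodes are leaves. There are at most $n/b$ internal nodes at each depth. A *hierarchical representation of width $b$* is an expression

$$A=\sum_vL_vR_v^*,\tag{2.1}$$

with one term for each node, in which $L_v$ and $R_v$ have $O(b)$ columns and vanish outside the rows in $v$. This is a form of the usual hierarchically off-diagonal low-rank format (see Hackbusch, 2015).

If $a_{ij}=0$ for $|i-j|>b$, we obtain (2.1) by halving index ranges. The leaves carry the diagonal blocks, and the entries coupling two siblings lie in $2b$ rows. More generally, suppose each node $v$ comes with a balanced separator of $O(b)$ vertices for the graph of $A$ restricted to $v$. We distribute the separator between the two parts. All coupling entries then lie in its rows or columns, and again we obtain (2.1).

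On a fixed tree, the identity has such a representation, and so do sums and adjoints of represented matrices. The same holds for products. If $A'=\sum_vL_v'R_v'^*$, terms with disjoint supports annihilate each other, so

$$AA'=\sum_v\Big[L_v\Big(R_v^*\sum_{u\subseteq v}L_u'R_u'^*\Big)+\Big(\sum_{u\subsetneq v}L_uR_u^*L_v'\Big)R_v'^*\Big].$$

Each pair $u\subseteq v$ requires $O(\lceil|u|/b\rceil)$ products of order $b$. The representation of $AA'$ is therefore found exactly in $\widetilde O(nb^{w-1})$ bit operations.

### 2.2 *Reduction to a circular test*

We first bound the variation of $\rho_\epsilon$ with $\epsilon$.

**LEMMA 2.1** If $0<\epsilon\le\epsilon'$, then $\rho_{\epsilon'}(A)\le(\epsilon'/\epsilon)\rho_\epsilon(A)$.

*Proof.* The function $z(zI-A)^{-1}$ is analytic for $|z|\ge\rho_\epsilon(A)$ and at infinity. Its norm on the boundary circle is at most $\rho_\epsilon(A)/\epsilon$. By the maximum principle, $\sigma_{\min}(zI-A)\ge\epsilon|z|/\rho_\epsilon(A)$ outside that circle. This exceeds $\epsilon'$ when $|z|>(\epsilon'/\epsilon)\rho_\epsilon(A)$. □

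All our upper bounds rest on the next theorem, which replaces the circular search of Mengi & Overton (2005). Its proof occupies Sections 2.3–2.6.

**THEOREM 2.2 (CIRCULAR TEST)** Let $P(z)=P_0+zP_1+\bar zP_1^*$, where $P_0=P_0^*$ and $P_1$ are given by hierarchical representations of width $b$ on a common tree. Given a tolerance $\delta$, a deterministic algorithm using $\widetilde O(nb^{w-1})$ bit operations does one of the following.

- It *rejects*, and then $\lambda_{\min}(P(z))\le\delta$ for some $|z|=1$.
- It *accepts*, and then $P(z)\succ0$ for all $|z|=1$. In this case it also returns $\frac1{2\pi}\int_0^{2\pi}\log\det P(e^{i\theta})\,d\theta$ to within $\delta$.

A circle may miss the pseudospectrum without enclosing it. The integral lets us detect this without computing eigenvalues of $A$.

**THEOREM 2.3 (PSEUDOSPECTRAL RADIUS)** Let $A$ be given by a hierarchical representation of width $b$, with $\|A\|\le1$ and $\delta\le\epsilon\le1$. A number in $[\rho_\epsilon(A),\rho_\epsilon(A)+\delta]$ can be computed deterministically in $\widetilde O(nb^{w-1})$ bit operations.

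*Proof.* We have $\epsilon\le\rho_\epsilon(A)\le2$. For $\gamma\in[\epsilon,2]$, apply the circular test with tolerance $\epsilon^2\delta/16$ to

$$P(z)=(\gamma zI-A)^*(\gamma zI-A)-\epsilon^2I,\qquad|z|=1.$$

If it rejects, then $\sigma_{\min}(\gamma zI-A)\le\epsilon(1+\delta/32)$ for some $z$. Lemma 2.1 gives $\gamma\le\rho_\epsilon(A)+\delta/16$.

If it accepts, every eigenvalue $\lambda_j$ of $A$ is at distance greater than $\epsilon$ from the circle of radius $\gamma$. Apply the test, with the same tolerance, to $P+\epsilon^2I\succeq\epsilon^2$. It must accept. By Jensen's formula, the integral that it approximates is

$$2\sum_{j=1}^n\log\max(\gamma,|\lambda_j|).$$

This equals $2n\log\gamma$ if all eigenvalues are inside the circle. Otherwise it is larger by at least $2\log(1+\epsilon/2)\ge\epsilon/2$, so we can distinguish the two cases. In the first, the maximum principle for the resolvent gives $\rho_\epsilon(A)<\gamma$. In the second, $\rho_\epsilon(A)>\gamma$.

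Thus we always certify either $\rho_\epsilon(A)<\gamma$ or $\gamma\le\rho_\epsilon(A)+\delta/2$. Bisect until the interval has length at most $\delta/2$, and return its upper end. □

### 2.3 *Local dimension of the solutions of a quadratic system*

Consider the solution $X(t)$ of $H(t)X(t)=U$, where $U$ has few columns. As $t$ varies, the columns of $X(t)$ may span the whole space. We show that most short intervals nevertheless need only a small subspace. For $J=[c-a,c+a]$, write $2J=(c-2a,c+2a)$.

**THEOREM 2.4 (LOCAL DIMENSION)** Let $H(t)=H_0+tH_1+t^2H_2$ have Hermitian $m\times m$ coefficients and be invertible on $[-1,1]$. Let $U\in\mathbb C^{m\times p}$, and suppose $X(t)=H(t)^{-1}U$ has norm at most $\chi>0$ there. For each integer $q\ge1$ there is a list of at most $2m$ real numbers $\lambda_j$ with the following property. For every interval $J\subseteq[-1,1]$, the operator

$$\mathbb C^m\to L^2(J;\mathbb C^p),\qquad y\mapsto X(\cdot)^*y,$$

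has at most $\#\{j:\lambda_j\in2J\}+pq$ singular values greater than $2^{1-q}\chi$.

*Proof.* Suppose first that $H_2$ is invertible. The space

$$\mathcal K=\{t\mapsto U^*H(t)^{-1}(y_0+ty_1):y_0,y_1\in\mathbb C^m\}\subset L^2([-1,1];\mathbb C^p)$$

has dimension at most $2m$. Let $\Pi$ be the orthogonal projector onto $\mathcal K$, and let $T$ be multiplication by $t$. Since

$$t^2y_1=H(t)H_2^{-1}y_1-(H_0+tH_1)H_2^{-1}y_1,$$

each element of $T\mathcal K$ is an element of $\mathcal K$ plus a constant function. Hence $R=(I-\Pi)T|_{\mathcal K}$ has rank at most $p$. Let the $\lambda_j$ be the eigenvalues, with multiplicity, of the self-adjoint operator $S=\Pi T|_{\mathcal K}$.

Given $J=[c-a,c+a]$, let $\mathcal K_J$ be spanned by the eigenvectors with $\lambda_j\notin2J$. For $f\in\mathcal K_J$, put $f_i=(S-c)^{-i}f$, the inverse being taken on $\mathcal K_J$. Then

$$\|f_i\|\le(2a)^{-i}\|f\|,\qquad(T-c)f_i=f_{i-1}+Rf_i.$$

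The equations $Rf_1=\dots=Rf_q=0$ impose at most $pq$ linear conditions on $f$. When they hold, $f(t)=(t-c)^qf_q(t)$, and so

$$\|f\|_{L^2(J)}\le a^q\|f_q\|\le2^{-q}\|f\|.$$

The map $y\mapsto X(\cdot)^*y$ takes values in $\mathcal K$ and has norm at most $\sqrt2\chi$. Therefore $\|X^*y\|_{L^2(J)}\le\sqrt2\,2^{-q}\chi\|y\|$ on a subspace of codimension at most $\#\{j:\lambda_j\in2J\}+pq$. The minimax principle gives the assertion, with $\sqrt2\,2^{-q}\chi$ in place of $2^{1-q}\chi$.

If $H_2$ is singular, add to it a small nonzero multiple of $I$. This changes $X$ by an arbitrarily small amount, uniformly on $[-1,1]$, and the difference between the two constants absorbs the change. □

The passage from a low-rank defect to decay of singular values resembles the theory of displacement structure (Beckermann & Townsend, 2017). What matters here is that one list $\lambda_j$ serves all intervals. The algorithm never computes this list.

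### 2.4 *The algorithm*

The substitutions $z=\pm(1+it)/(1-it)$, $-1\le t\le1$, cover the unit circle, with $d\theta=2\,dt/(1+t^2)$. For either sign,

$$H(t)=(1+t^2)P(z)=(1+t^2)P_0\pm(1+it)^2P_1\pm(1-it)^2P_1^*$$

is a Hermitian quadratic $H_0+tH_1+t^2H_2$, and $\log\det P=\log\det H-n\log(1+t^2)$. It therefore suffices to test $H$ on $[-1,1]$ and to approximate

$$\mathcal L(H)=\int_{-1}^1\log\det H(t)\,\frac{dt}{1+t^2}.$$

The correction involving $\log(1+t^2)$ is a scalar instance of the same problem.

Write $H_j=\sum_vL_{vj}R_{vj}^*$. Since $H_j=\operatorname{Re}H_j$,

$$H(t)=\sum_vN_vC_v(t)N_v^*,\qquad N_v=[L_{v0},R_{v0},L_{v1},R_{v1},L_{v2},R_{v2}],\qquad C_v(t)=\bigoplus_{j=0}^2\frac{t^j}2\begin{bmatrix}0&I\\I&0\end{bmatrix}.$$

Let $H_v(t)$ be the principal submatrix of $H(t)$ on $v$. Let $U_v$ consist of the rows in $v$ of the matrices $N_u$, $u\supsetneq v$, placed side by side. Choose $p\ge b$, with $p=O(b(\ell+1))$, so that every $U_v$ has at most $p$ columns. Scaling the factors by a power of two, we may assume

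$$\|H_0\|+\|H_1\|+\|H_2\|\le1,\qquad\|U_v\|\le1\ \text{ for all }v.$$

The scaling reduces the tolerance by a factor polynomial in $n/\delta$, and changes $\mathcal L(H)$ by a known constant. We again call the tolerance $\delta$.

If $v$ has children $v'$ and $v''$, put $\hat H=H_{v'}\oplus H_{v''}$ and $\hat U=U_{v'}\oplus U_{v''}$. Then

$$H_v(t)=\hat H(t)+\hat UC(t)\hat U^*,\qquad U_v=\hat UE.\tag{2.2}$$

Here $C(t)$ has zero diagonal blocks and both off-diagonal blocks equal to $\bigoplus_{u\supseteq v}C_u(t)$, and $E$ consists of two stacked copies of a column selection matrix. In particular, $\|C(t)\|\le1$ on $[-1,1]$ and $\|E\|\le\sqrt2$.

The *level* of a node is $h=\ell-\text{depth}$. Put $\mu_h=4^{-h}\delta/2$, let $K$ be the least power of two with $K\ge2^{13}n/\mu_\ell$, and set

$$\eta_h=K^{-5(\ell-h+1)},\qquad q=(5\ell+7)\log_2K.$$

Then $K$ is polynomial in $n/\delta$, and

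$$\eta_h=K^5\eta_{h-1},\qquad2^{-q}=\eta_0/K^2,\qquad q\le\tfrac52\log_2^2K\le K/10.\tag{2.3}$$

A *dyadic interval* is one obtained from $[-1,1]$ by repeated bisection. For each node $v$ other than the root, the algorithm builds a partition of $[-1,1]$ into dyadic intervals $J$, and an isometry $V$ for each of them. We call $(J,V)$ a *local model*. Only $V^*U_v$ and the three coefficients of $V^*H_v(t)V$ are stored. The matrix $V$ itself is never formed.

**ALGORITHM 2.5** Set $\Sigma=0$. Visit the nodes from the leaves to the root. At a node $v$ of level $h$, complete each step for all intervals before starting the next.

1. *Merge.* At a leaf, take $J=[-1,1]$ and $W=I$. Otherwise take the common refinement of the children's partitions, and on each interval $J$ let $W=V'\oplus V''$, where $V'$ and $V''$ are the children's isometries there. Form
$$F(t)=W^*H_v(t)W,\qquad\hat F(t)=W^*\hat H(t)W,\qquad G=W^*U_v.$$
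At an internal node these come from the stored data and (2.2). At a leaf, put $\hat F=I$.

2. *Test.* Compute $\min_{t\in J}\lambda_{\min}(F(t))$ to within $\delta/4$. If the result is below $3\delta/4$, reject and stop.

3. *Integrate.* Add to $\Sigma$ an approximation, to within $K^{-5}$, of
$$\int_J\big(\log\det F(t)-\log\det\hat F(t)\big)\frac{dt}{1+t^2}.$$

4. *Compress.* At the root, accept and return $\Sigma$. At any other leaf, store $([-1,1],I)$. Otherwise put $Z(t)=F(t)^{-1}G$ and
$$\Gamma_J=\int_JZ(t)Z(t)^*\,dt.$$
For some $\sigma\in[\eta_h^2,2\eta_h^2]$, find an isometry $Q$ whose range is spanned by the eigenvectors of $\Gamma_J$ with eigenvalues above $\sigma$. If $Q$ has at most $2pq$ columns, store $(J,WQ)$. If it has more, bisect $J$ and repeat this step on both halves.

### 2.5 *Analysis of Algorithm 2.5*

In this subsection the arithmetic is exact. The results hold for all choices that the algorithm leaves open.

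**THEOREM 2.6 (CORRECTNESS AND NUMBER OF INTERVALS)** If Algorithm 2.5 rejects, then $\lambda_{\min}(H(t))<\delta$ for some $t\in[-1,1]$. If it accepts, then $H(t)\succeq\mu_\ell$ on $[-1,1]$ and $|\Sigma-\mathcal L(H)|\le\delta$. In either case it processes $\widetilde O(n/b)$ intervals in total, and the matrices formed in steps 1–4 have at most $4pq=\widetilde O(b)$ rows and columns.

*Proof.* Each $F$ is the compression of $H$ by an isometry, which proves the first assertion. On an interval that passes step 2 we have $F\succeq\delta/2$.

We prove by induction that, as long as there is no rejection, a node $v$ of level $h$ satisfies

$$H_v(t)\succeq\mu_h\quad\text{on }[-1,1],\tag{2.4}$$

and that, with $X_v=H_v^{-1}U_v$, its local models satisfy

$$|J|\ge K^{-2},\qquad\|(I-VV^*)X_v(t)\|\le K^2\eta_h\quad(t\in J).\tag{2.5}$$

Both statements are clear at a leaf. Let $v$ be internal, and put $\hat X=\hat H^{-1}\hat U$. On each merged interval, the induction hypothesis gives

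$$\|(I-WW^*)\hat X\|\le e:=K^2\eta_{h-1}=\eta_h/K^3\le K^{-8}.$$

*Positivity and determinants.* Fix $t$. Let $Y$ be an isometry with range $\{y:W^*\hat Hy=0\}$. Since $\hat H\succ0$, the matrix $T=[W,Y]$ is square and invertible, and $\|T\|\le\sqrt2$. Moreover,

$$\hat U^*Y=\hat X^*\hat HY=\hat X^*(I-WW^*)\hat HY$$

has norm at most $e$. With $M=Y^*\hat HY\succeq\mu_{h-1}$, equation (2.2) gives

$$T^*\hat HT=\hat F\oplus M,\qquad T^*H_vT=(F\oplus M)+\Delta,\qquad\|\Delta\|\le e+e^2\le2e.$$

Now $F\oplus M\succeq\mu_{h-1}$ and $2e\le\mu_{h-1}/2$. Hence $T^*H_vT\succeq\mu_{h-1}/2$, and so $H_v\succeq\mu_{h-1}/4$. This is (2.4). Taking determinants in the two identities and using Weyl's inequality, we also find

$$\Big|\log\frac{\det H_v}{\det\hat H}-\log\frac{\det F}{\det\hat F}\Big|\le\frac{4ne}{\mu_{h-1}}\le K^{-7}.\tag{2.6}$$

*The projected solution.* By (2.2), $X_v=\hat X(E-C\hat U^*X_v)$. The last factor has norm at most $\sqrt2+1/\mu_h\le K$, so $\|(I-WW^*)X_v\|\le Ke$. Since $WZ=WF^{-1}W^*H_vX_v$,

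$$X_v-WZ=(I-WF^{-1}W^*H_v)(I-WW^*)X_v.$$

The first factor has norm at most $1+2/\delta\le K$. Therefore

$$\|X_v-WZ\|\le K^2e=\eta_h/K.\tag{2.7}$$

*Short intervals.* Let $J_0$ be a dyadic interval of length $K^{-2}$ and centre $c$, contained in a merged interval. For complex $z$ with $|z-c|\le1/K$ we have $\|F(z)-F(c)\|\le3/K\le\delta/4$. Thus $Z$ is analytic on this disc, with norm at most $4/\delta\le K/2$. By Cauchy's estimates, its Taylor polynomial $Z_0$ of degree $q-1$ satisfies

$$\|Z(t)-Z_0(t)\|\le K2^{-q}=\eta_0/K\quad(t\in J_0).\tag{2.8}$$

The coefficients of $Z_0$ have at most $pq$ columns altogether. Every unit vector $y$ orthogonal to them has $y^*\Gamma_{J_0}y<\eta_h^2$. So $\Gamma_{J_0}$ has at most $pq$ eigenvalues above $\eta_h^2$, and $J_0$ is never bisected. This proves that step 4 terminates, and gives the first part of (2.5).

*Uniform accuracy.* Let $(J,WQ)$ be stored, and let $y$ be a unit vector orthogonal to the range of $Q$. Then $\|Z^*y\|_{L^2(J)}\le\sqrt2\eta_h$. Given $t\in J$, choose $J_0\subseteq J$ as above containing $t$. Expansion in Legendre polynomials shows that a vector polynomial $f$ of degree less than $q$ satisfies $\|f(t)\|\le q|J_0|^{-1/2}\|f\|_{L^2(J_0)}$. Applying this to $Z_0^*y$, and using (2.8) twice, gives

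$$\|Z(t)^*y\|\le\sqrt2\,qK\eta_h+(q+1)\eta_0/K\le2qK\eta_h.$$

By (2.3), $\|(I-QQ^*)Z(t)\|\le K^2\eta_h/5$. Together with (2.7), this proves (2.5) and completes the induction.

*Counting.* Apply Theorem 2.4 to $H_v$ and $U_v$ with $\chi=K/2$, so that $2^{1-q}\chi=\eta_0/K$. This is legitimate because (2.4) holds on all of $[-1,1]$ before step 4 begins.

Let $J$ be any interval examined in step 4. By (2.7), the operators $y\mapsto X_v^*y$ and $y\mapsto(WZ)^*y$ into $L^2(J)$ differ in norm by at most $\sqrt2\eta_h/K$. The squares of the nonzero singular values of the second operator are the nonzero eigenvalues of $\Gamma_J$. Hence $Q$ has at most $\#\{j:\lambda_j\in2J\}+pq$ columns.

It follows that $J$ is bisected only if $2J$ contains more than $pq\ge b$ of the $\lambda_j$. There are at most $2|v|$ of these numbers, and each lies in $2J$ for at most two dyadic intervals of a given length. So at most $4|v|/b$ intervals of each length are bisected. There are $O(\log K)$ lengths.

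The number of local models at $v$ is at most the sum of the numbers at its children, plus the number of bisections at $v$. There are at most $2\ell|v|/b$ leaves below an internal node $v$, and nodes of equal depth are disjoint. Thus $v$ processes $O(\ell(|v|/b)\log K)$ intervals. Summing over the tree gives $\widetilde O(n/b)$.

*The integral.* Set $\hat H=I$ at the leaves. The sum of $\log(\det H_v/\det\hat H)$ over all nodes telescopes to $\log\det H$. There are fewer than $2n$ nodes, each with at most $2K^2$ merged intervals. By (2.6) and the tolerance in step 3,

$$|\Sigma-\mathcal L(H)|\le2n\big(2K^{-7}+2K^{-3}\big)\le\delta.\qquad\square$$

### 2.6 *Accuracy and cost in finite precision*

It remains to carry out steps 2–4 on one interval in $\widetilde O(b^w)$ bit operations. The tools are largely classical: repeated squaring, the Newton–Schulz iteration and cyclic reduction (Buzbee *et al.*, 1970). Guo *et al.* (2009) use cyclic reduction in a related definiteness test. Shah (2024) gives a randomized Hermitian eigensolver with much lower precision requirements than those below. We give the details in order to obtain a deterministic bound.

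Let $0<\eta<1/2$. Consider a task whose data are a bounded number of matrices, with at most $k$ rows and columns and norm at most $1/\eta$. It may have several valid answers. We call the task *fast* if, for each $0<\nu<\eta$, some valid answer can be computed to within $\nu$, deterministically and in $k^w\,\mathrm{polylog}(k/\nu)$ bit operations, from any approximation to the data with error at most

$$\nu\,2^{-c\log^2(k/\eta)}.\tag{2.9}$$

Here $c$ is a constant. The number of bits lost in (2.9) does not depend on $\nu$, which will allow us to compose $O(\log n)$ tasks. Except in Lemma 2.7(d), the answers below are locally Lipschitz functions of the data, with constants polynomial in $k/\eta$. In those cases we may treat the approximate data as exact.

We use one observation about rounding. Suppose an iteration has $\mathrm{polylog}(k/\nu)$ steps, each a fixed expression in sums, products, adjoints, traces and inverses. Suppose also that all exact intermediate results are bounded by a polynomial in $k/\nu$. Then each step amplifies a small error by at most a polynomial factor. Multiplying exactly, and rounding each result to $\mathrm{polylog}(k/\nu)$ bits, therefore gives a final error of at most $\nu$.

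**LEMMA 2.7** For Hermitian $F$, the following are fast to compute:

(a) $\lambda_{\min}(F)$;

(b) $F^{-1}$, if $F\succeq\eta$;

(c) the polar factor $Y(Y^*Y)^{-1/2}$ of a matrix with $Y^*Y\succeq\eta^2$;

(d) given $\tau\in[\eta,1]$, an isometry whose range is the spectral subspace of $F$ for $(\sigma,\infty)$, for some $\sigma\in[\tau,2\tau]$.

*Proof.* In (a)–(c), scale the data to have norm at most one.

(a) Start from $M=2I-F$ and repeat $M\leftarrow M^2/\operatorname{tr}M^2$. The denominators are at least $1/k$. After $j\ge1$ steps, $\operatorname{tr}(MF)$ is a weighted mean of the eigenvalues of $F$. Those above $\lambda_{\min}+\nu/2$ have total weight at most $k(1-\nu/6)^{2^j}$.

(b) Truncate $F^{-1}=\prod_{j\ge0}(I+(I-F)^{2^j})$ after $O(\log(1/\nu))$ factors.

(c) Take $O(\log(1/\nu))$ steps of $Y\leftarrow Y(3I-Y^*Y)/2$. Each applies $x\mapsto x(3-x^2)/2$ to the singular values. These grow geometrically while they are small, and then converge quadratically to one.

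(d) We first find a gap in the spectrum. Scale $F$ and $\tau$ together so that $\|F\|+2\tau\le1$. Let $g$ be an iterate of $x\mapsto x(3-x^2)/2$, of depth $O(\log(k/\eta))$, with $g(\tau/(32k))\ge1/2$. It is odd and increasing on $[-1,1]$. Hence $\psi(s)=\operatorname{tr}g(sI-F)$ is increasing on $[\tau,2\tau]$, with total increment at most $2k$.

Halve the interval $\lceil\log_2(8k)\rceil$ times. Each time, keep the half with the smaller increment, evaluating increments to within $1/100$. The final interval has length at least $\tau/(16k)$ and increment below $1/2$. An eigenvalue in it would alone contribute at least $1/2$, so it contains none. Take $\sigma$ to be its midpoint. By (c), we obtain the spectral projector $\Pi=(I+\operatorname{sign}(F-\sigma I))/2$. Because of the gap, an error in $F$ is amplified by at most a polynomial in $k/\eta$.

We now find an isometry with the range of $\Pi$, by recursion on the order. Order one is trivial. Otherwise let $\Pi_{11}$ and $\Pi_{22}$ be the diagonal blocks of orders $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. For the analysis, write $\Pi=YY^*$, where $Y$ is an isometry with block rows $Y_1$ and $Y_2$. Put $S=Y_1^*Y_1=I-Y_2^*Y_2$.

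As above, find $s\in[1/3,2/3]$ at distance $\Omega(1/k)$ from the spectrum of $\Pi_{11}=Y_1Y_1^*$. Then $1-s$ is at distance $\Omega(1/k)$ from the spectrum of $\Pi_{22}=Y_2Y_2^*$. Compute the spectral projector $\Pi_1$ of $\Pi_{11}$ for $(s,1]$, and the spectral projector $\Pi_2$ of $\Pi_{22}$ for $(1-s,1]$. Their ranks count the eigenvalues of $S$ above and below $s$, so they add up to the rank of $\Pi$. Also,

$$Y^*(\Pi_1\oplus\Pi_2)Y=S\,\mathbf 1_{S>s}+(I-S)\,\mathbf 1_{S<s}\succeq1/3.$$

Recursively find isometries $Q_1$ and $Q_2$ for $\Pi_1$ and $\Pi_2$. The matrix $\Pi(Q_1\oplus Q_2)$ has the range of $\Pi$, and its singular values lie in $[1/\sqrt3,1]$. Its polar factor is the required isometry.

The recursion has two subproblems of half the order, so its total cost is $k^w\,\mathrm{polylog}(k/\nu)$. Each of its $O(\log k)$ levels amplifies errors by a polynomial in $k$, in agreement with (2.9). □

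**LEMMA 2.8** Let $F(t)$ be a Hermitian matrix polynomial of degree at most four, and let $J$ be a dyadic interval of length at least $\eta$. Then

(a) $\min_{t\in J}\lambda_{\min}(F(t))$ is fast to compute.

If $F\succeq\eta$ on $J$, so are

(b) $\int_JF^{-1}\,dt$;

(c) $\int_JF^{-1}GG^*F^{-1}\,dt$, for a constant matrix $G$;

(d) $\int_J\log\det F\,dt/(1+t^2)$, if $F$ has degree at most two.

*Proof.* We begin with a Hermitian trigonometric polynomial $\Phi(\varphi)=\sum_{|j|\le4}\Phi_je^{ij\varphi}$. Let $\mathcal T$ be the block circulant matrix with symbol $\Phi$ and $N=8\cdot2^m$ block rows. It is unitarily similar to $\bigoplus_l\Phi(2\pi l/N)$. Grouping its block rows in eights gives

$$\mathcal T=I\otimes D_0+S\otimes B_0+S^*\otimes B_0^*,$$

where $S$ is the cyclic shift of order $2^m$. Eliminating every second group leaves a Schur complement of the same form, with

$$D_{j+1}=D_j-B_jD_j^{-1}B_j^*-B_j^*D_j^{-1}B_j,\qquad B_{j+1}=-B_jD_j^{-1}B_j.\tag{2.10}$$

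The pivots are $D_0,\dots,D_{m-1}$ and $D_m+B_m+B_m^*$. They are all positive definite if and only if $\mathcal T$ is, and in that case they are all $\succeq\lambda_{\min}(\mathcal T)$. The inverse of the last pivot is the leading diagonal block of $\mathcal T^{-1}$. It contains the $N$-point trapezoidal approximations to the Fourier coefficients of $\Phi^{-1}$ of orders at most seven.

While the pivots are positive definite, the $D_j$ decrease, and $D_{j+1}\succ0$ implies $\|B_j\|\le\|D_0\|$. Suppose we stop as soon as a pivot has an eigenvalue below a given inverse polynomial threshold. Then all iterates are polynomially bounded, and the observation on rounding applies.

An affine change of variable reduces (a) and (b) to $J=[0,1]$.

(a) Apply (2.10) to $\Phi(\varphi)=F(\sin^2(\varphi/2))-sI$. Estimate the least eigenvalue of each pivot to within $\nu/4$, and stop if the estimate is below $\nu/2$. This certifies either $\mathcal T\succ0$ or $\lambda_{\min}(\mathcal T)<\nu$. For $N$ polynomial in $1/\nu$, the number $\lambda_{\min}(\mathcal T)$ is within $\nu$ of $\min_\varphi\lambda_{\min}(\Phi(\varphi))$. Bisection on $s$ gives the minimum to within $O(\nu)$, which suffices.

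(b) Put $t=1/(1+e^{-2u})$ and $g(u)=2t(1-t)F(t)^{-1}$. The required integral is $\int_{\mathbb R}g\,du$, and $\|g(u)\|\le2e^{-2|u|}/\eta$. For $a>0$, define

$$\mathcal I(a)=\int_{\mathbb R}g(u)\operatorname{sech}(u-\log a)\,du,\qquad\text{so that}\qquad\|\mathcal I(a)\|\le8e^{-|\log a|}/\eta.$$

For $0<s\le1$, Poisson summation gives

$$\frac s\pi\sum_{j\in\mathbb Z}\operatorname{sech}(u-js)=1+2\sum_{l\ge1}\operatorname{sech}(\pi^2l/s)\cos(2\pi lu/s)=1+O(e^{-\pi^2/s}).$$

Hence $(s/\pi)\sum_j\mathcal I(e^{js})$ approximates the integral to within $\nu/2$ when $1/s$ and the cutoff on $|j|s$ are suitable multiples of $\log(1/\nu)$. There are $O(\log^2(1/\nu))$ terms. In each of them, $a$ and $1/a$ are bounded by a polynomial in $1/\nu$.

In $\mathcal I(a)$, substitute $u=\log a+\log\tan(\varphi/2)$. Then $\operatorname{sech}(u-\log a)\,du=d\varphi$ and $t=a^2\sin^2(\varphi/2)/c_a(\varphi)$, where $c_a=\cos^2(\varphi/2)+a^2\sin^2(\varphi/2)$. We obtain

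$$\mathcal I(a)=\frac{a^2}2\int_0^\pi\sin^2\varphi\;c_a(\varphi)^2\,\Phi(\varphi)^{-1}d\varphi,\qquad\Phi=c_a^4F(t).$$

Here $\Phi$ is an even, positive definite trigonometric polynomial of degree at most four. Both $\Phi$ and $\Phi^{-1}$ are polynomially bounded, and hence so is the derivative of $\Phi^{-1}$. The integral is a known combination of the Fourier coefficients of $\Phi^{-1}$ of orders at most four. Recursion (2.10), with $N$ polynomial in $1/\nu$, supplies these to the required accuracy.

(c) For $s>0$, the quotient $(F^{-1}-(F+sGG^*)^{-1})/s$ differs from the integrand by at most $s\|G\|^4/\eta^3$. Take $s$ polynomially small and apply (b) twice.

(d) For $y>0$,

$$\log y=\int_{\mathbb R}\Big(\frac{e^u}{1+e^u}-\frac{e^u}{y+e^u}\Big)du.$$

Let $y$ range over the eigenvalues of $F(t)$, $t\in J$. In the strip $|\operatorname{Im}u|\le\pi/2$ the integrand is analytic, and it is bounded by a polynomial in $1/\eta$ times $e^{-|\operatorname{Re}u|}$. The trapezoidal rule with step $s\le1$ therefore has error at most a polynomial in $1/\eta$ times $e^{-\pi^2/s}$ (Trefethen & Weideman, 2014, Theorem 5.1). After truncation, $O(\log^2(k/\nu))$ nodes give error $\nu/(4k)$. Each node requires the trace of $\int_J[(1+t^2)(F+e^uI)]^{-1}dt$, which is covered by (b). □

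*Proof of Theorem 2.2.* Take $k=4pq$ and $\eta=\eta_0^2$. By Lemmas 2.7 and 2.8, the work on each interval consists of a bounded number of matrix products and fast tasks.

Set $\nu_h=\eta\,2^{-c'(\ell-h+1)\log^2(k/\eta)}$, with $c'$ a sufficiently large constant. We claim that the computed data at level $h$ agree to within $\nu_h$ with those of some exact run of Algorithm 2.5, and that both runs make the same decisions. At the leaves the data are computed directly. Suppose the claim holds at level $h-1$. By (2.9), steps 2 and 3 produce valid estimates for the exact data. Step 4 produces an approximation to a valid exact isometry $Q$, with the same number of columns. We extend the exact run using these estimates and this $Q$. For large $c'$ the newly stored data have error at most $\nu_h$, proving the claim.

Theorem 2.6 applies to this exact run. Since $\log(1/\nu_0)$ is polylogarithmic in $n/\delta$, each of the $\widetilde O(n/b)$ intervals costs $\widetilde O(b^w)$ bit operations. □

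## 3. Computation of the numerical radius and related measures

The remaining measures need only the decision made by the circular test.

**THEOREM 3.1 (NUMERICAL RADIUS AND DISTANCE TO INSTABILITY)** Let $A$ be given by a hierarchical representation of width $b$, with $\|A\|\le1$. Then $r(A)$ and $d(A)$ can be computed to within $\delta$, deterministically, in $\widetilde O(nb^{w-1})$ bit operations.

*Proof.* Test $\gamma I-\operatorname{Re}(zA)$ with tolerance $\delta/2$. By (1.1), this certifies $r(A)<\gamma$ or $r(A)\ge\gamma-\delta/2$. Similarly, testing $(zI-A)^*(zI-A)-\gamma^2I$ with tolerance $\delta^2/4$ certifies $d(A)>\gamma$ or $d(A)\le\gamma+\delta/2$. In both cases, bisect on $\gamma\in[0,2]$. □

For stable $A$, the $\mathbf H_\infty$ norm of $\mathcal G(z)=C(zI-A)^{-1}B+D$ is $\|\mathcal G\|_\infty=\max_{|z|=1}\|\mathcal G(z)\|$. The next theorem takes all four matrices to be square. After padding with zeros, it includes dense $B$, $C$ and $D$ with at most $b$ inputs and outputs.

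**THEOREM 3.2 ($\mathbf H_\infty$ NORM)** Let $A,B,C,D\in\mathbb C^{n\times n}$ have norm at most one, and be given by hierarchical representations of width $b$ on a common tree. Suppose $\rho(A)<1$ and $d(A)\ge\delta$. Then $\|\mathcal G\|_\infty$ can be computed to within $\delta$, deterministically, in $\widetilde O(nb^{w-1})$ bit operations.

*Proof.* Let $a$ be the least power of two with $a\ge4/\delta^2$. For $|z|=1$, let $P(z)$ be the matrix of the Hermitian form

$$\gamma^2\big(\|u\|^2+a^2\|(zI-A)x-Bu\|^2\big)-\|Cx+Du\|^2$$

in $(x,u)$. Placing $x_i$ and $u_i$ in the same nodes gives its coefficients hierarchical representations of width $2b$.

In the variables $y=(u,\,a((zI-A)x-Bu))$, the form is $\gamma^2\|y\|^2-\|\hat{\mathcal G}y\|^2$, where $\hat{\mathcal G}=[\mathcal G(z),\,a^{-1}C(zI-A)^{-1}]$. We have

$$\|\mathcal G(z)\|\le\|\hat{\mathcal G}\|\le\|\mathcal G(z)\|+\delta/4,\qquad\|(x,u)\|\le3\|y\|/\delta.$$

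Apply the circular test with tolerance $\delta^4/256$. Acceptance gives $\|\mathcal G\|_\infty<\gamma$. Rejection gives $\gamma^2\le\|\hat{\mathcal G}\|^2+\delta^2/16$ for some $z$, and so $\gamma\le\|\mathcal G\|_\infty+\delta/2$. Bisect on $\gamma\in[0,a]$. □

For the following classes, the representation can be built from the entries.

**COROLLARY 3.3** Let $\|A\|\le1$ and $\delta\le\epsilon\le1$. Then $r(A)$, $\rho_\epsilon(A)$ and $d(A)$ can be computed to within $\delta$, deterministically, with the following numbers of bit operations:

(a) $\widetilde O(nb^{w-1})$, if $A$ has bandwidth at most $b\ge1$;

(b) $\widetilde O(n^{(w+1)/2})$, if $A$ is given in sparse form and its undirected graph is planar;

(c) $\widetilde O(n)$, if $A$ is a Toeplitz matrix given by its first row and column.

*Proof.* Part (a) follows from Section 2.1 and Theorems 2.3 and 3.1. So does (b), because planar graphs have balanced separators of size $O(\sqrt n)$ that can be found in linear time (Lipton & Tarjan, 1979).

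For (c) we use the transformation of Martinsson *et al.* (2005) and Chandrasekaran *et al.* (2007). If $S$ is the cyclic down-shift, then $SA-AS$ vanishes outside its first row and last column. Let $\tilde A$ be the matrix of $A$ in the orthonormal Fourier basis. Its off-diagonal entries are

$$\tilde a_{jk}=\frac{f_{j1}g_{k1}+f_{j2}g_{k2}}{\zeta_j-\zeta_k},$$

where the $\zeta_j$ are the $n$th roots of unity. The numbers $f$ and $g$, and the diagonal of $\tilde A$, are obtained by fast Fourier transforms.

Build the cluster tree by halving index ranges. Group the points of a range according to the dyadic scale of their distance from its complement, and cut each group into a bounded number of pieces. This gives $O(\log n)$ pieces. Each lies in a disc, with centre $c$ and radius $a\ge1/n$, such that all points outside the range are at distance at least $2a$ from $c$. For $\zeta_j$ in the piece and $\zeta_k$ outside the range,

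$$\frac1{\zeta_j-\zeta_k}=-\sum_{l\ge0}\Big(\frac{\zeta_j-c}a\Big)^l\frac{a^l}{(\zeta_k-c)^{l+1}}.$$

Truncating the series gives a representation of width $O(\log n\log(n/\nu))$ for a matrix within $\nu$ of $\tilde A$. Its factors are polynomially bounded and can be rounded, and a slight scaling keeps the norm at most one.

All three measures are invariant under unitary similarity. Both $r$ and $d$ are 1-Lipschitz. If $\|E\|\le\nu<\epsilon$, then $\rho_{\epsilon-\nu}(A)\le\rho_\epsilon(A+E)\le\rho_{\epsilon+\nu}(A)$. By Lemma 2.1, it suffices to take $\nu$ to be a small multiple of $\epsilon\delta$. □

## 4. Lower bounds

A triangle in a graph on $N$ vertices can be detected in time $N^{\omega+o(1)}$ (Itai & Rodeh, 1978). The assumption that no smaller exponent is possible is a standard one in fine-grained complexity (see Abboud & Vassilevska Williams, 2014). Musco *et al.* (2018) reduced triangle detection to the approximation of sums over the whole spectrum, such as Schatten norms and log-determinants.

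The numerical radius involves only an extreme eigenvalue, so a different mechanism is needed. We let the angle in (1.1) select a set of vertices. To reach the correct exponent at small bandwidths, we also use fast matrix multiplication inside the reduction.

**THEOREM 4.1 (REDUCTION FROM TRIANGLE DETECTION)** Let $m$ be a power of $s_0$, and let $b\ge1$. From a graph on $mb$ vertices one can construct, in $nb\,\mathrm{polylog}\,n$ bit operations, a matrix of order $n=4m^wb$, bandwidth at most $4b$ and norm at most one, whose numerical radius to within $n^{-c}$ determines whether the graph contains a triangle. The constant $c$ depends only on the fixed bilinear algorithm.

*Proof.* Put $p=m^w$. A tensor power of the bilinear algorithm expresses $\sum_{i,j,k\le m}x_{ij}y_{jk}z_{ki}$ as a sum of $p$ products of a linear form in $x$, one in $y$ and one in $z$. Being trilinear, this identity remains true when the variables are matrices, multiplied in that order.

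Substitute the $b\times b$ blocks of the adjacency matrix $M$ for all three sets of variables, and clear denominators. In $O(pb^2)$ operations on integers of $O(\log n)$ bits, we obtain integer matrices $X_l,Y_l,Z_l$ such that $\sum_{l=1}^pX_lY_lZ_l$ is a positive multiple of the sum of the diagonal blocks of $M^3$. The numbers

$$t_j=\sum_{l=1}^p(X_lY_lZ_l)_{jj},\qquad1\le j\le b,$$

are nonnegative integers. They all vanish if and only if the graph has no triangle.

Let $\nu_j=\sum_l(\|X_l^Te_j\|^2+\|Z_le_j\|^2)$ and $\nu=1+\max_j\nu_j$. Put $E_1=\operatorname{diag}(\sqrt{\nu-\nu_j})$, and $E_l=0$ for $l>1$. Let $a\ge1$ be a polynomially bounded integer with $a\ge\|Y_l\|$ for all $l$. Define

$$B=\frac1{\sqrt\nu}\bigoplus_{l=1}^p[X_l,\ Z_l^T,\ E_l],\qquad C=\frac1a\bigoplus_{l=1}^p\begin{bmatrix}0&Y_l&0\\Y_l^T&0&0\\0&0&0\end{bmatrix}.$$

Then $\|B\|^2\le\|B\|_F^2=b$ and $\|C\|\le1$. Let $u_j=p^{-1/2}\,\mathbf 1\otimes e_j$, where $\mathbf 1$ is the vector of $p$ ones. The vectors $f_j=\sqrt p\,B^Tu_j$ satisfy

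$$\|f_j\|=1,\qquad f_j^TCf_j=2\tau t_j,\qquad\tau=\frac1{a\nu}.\tag{4.1}$$

Let $L$ be the identity minus one quarter of the Laplacian of a path on $p$ vertices. Its eigenvalues are $\cos^2(\pi k/(2p))$, $0\le k<p$. Put $\theta_j=j/b$ and $U=L\otimes\operatorname{diag}(e^{i\theta_j})$. Then $U$ is normal, $Uu_j=e^{i\theta_j}u_j$, and the other eigenvalues of $U$ have modulus at most $1-p^{-2}$. Finally, set

$$A=\begin{bmatrix}U&2\eta B\\0&\xi C\end{bmatrix},\qquad\xi=\frac\tau{24},\qquad g=\frac1{10p^2b^2},\qquad\eta^2=\frac{g\xi\tau}{100pb^2}.$$

We have $\|A\|\le2$. When the coordinates are ordered by $l$, the bandwidth of $A$ is at most $4b$.

Let $1\le\gamma\le1+2\eta^2$. By (1.1), $r(A)<\gamma$ if and only if the Schur complement

$$S(\theta)=\gamma I-\operatorname{Re}(e^{-i\theta}U)-\eta^2B(\gamma I-\xi\cos\theta\,C)^{-1}B^T$$

is positive definite for every $\theta$. The inverse here has norm at most two. It differs from $I+\xi\cos\theta\,C$ by at most $2\xi^2+8\eta^2\le3\xi^2=\xi\tau/8$. By (4.1),

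$$u_j^*S(\theta)u_j=\gamma-\cos(\theta-\theta_j)-\frac{\eta^2}p\big(1+2\xi\tau t_j\cos\theta+\Delta_j\big),\qquad|\Delta_j|\le\frac{\xi\tau}8.\tag{4.2}$$

Consider the two levels

$$\gamma_1=1+\frac{\eta^2}p\Big(1+\frac{\xi\tau}4\Big),\qquad\gamma_2=1+\frac{\eta^2}p\Big(1+\frac{\xi\tau}2\Big).$$

If the graph has a triangle, some $t_j\ge1$. Take $\gamma=\gamma_2$ and $\theta=\theta_j$. Since $\cos\theta_j\ge1/2$, the expression (4.2) is negative. Hence $r(A)\ge\gamma_2$.

If there is no triangle, take $\gamma=\gamma_1$. Given $\theta$, let $\theta_j$ be nearest to it on the circle. By (4.2), $u_j^*S(\theta)u_j\ge\eta^2\xi\tau/(8p)$. Every other $\theta_i$ is at distance at least $1/(2b)$ from $\theta$, so $\gamma I-\operatorname{Re}(e^{-i\theta}U)\succeq g$ on the invariant subspace $u_j^\perp$. The last term of $S(\theta)$ has norm at most $2b\eta^2\le g/2$. Thus the block of $S(\theta)$ on $u_j^\perp$ is $\succeq g/2$, and its coupling to $u_j$ has norm at most $2b\eta^2$. Since

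$$(2b\eta^2)^2<\frac g2\cdot\frac{\eta^2\xi\tau}{8p},$$

the matrix $S(\theta)$ is positive definite. Hence $r(A)<\gamma_1$.

The gap $\gamma_2-\gamma_1$ is at least an inverse polynomial in $n$. To finish, divide $A$ by four and round its entries to $O(\log n)$ bits. □

**COROLLARY 4.2 (CONDITIONAL OPTIMALITY)** Fix $0<\beta\le1$, $\kappa>0$ and $0<\epsilon\le1$. Consider matrices with $\|A\|\le1$ and bandwidth at most $n^\beta$. Suppose that any one of $r(A)$, $\rho_\epsilon(A)$, $d(A)$, or the $\mathbf H_\infty$ norm of $(zI-A)^{-1}$ under the hypotheses of Theorem 3.2, can be computed to within $\delta$ in time

$$n^{1+\beta(\omega-1)-\kappa}\,\mathrm{polylog}(n/\delta).$$

Then triangles in graphs on $N$ vertices can be detected in time $O(N^{\omega-\kappa'})$ for some $\kappa'>0$. The same implication holds for randomized algorithms with bounded error.

*Proof.* We first reduce to the numerical radius. For $0<s\le\epsilon/2$,

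$$-s^2/\epsilon\le\rho_\epsilon(sA)-\epsilon-s\,r(A)\le0,\qquad0\le d(sA)^2-1+2s\,r(A)\le s^2.\tag{4.3}$$

Indeed, for a unit vector $x$, the quantity $\|(zI-sA)x\|^2$ lies between $|z-sx^*Ax|^2$ and $|z-sx^*Ax|^2+s^2$. Together with $\sqrt{\epsilon^2-s^2}\ge\epsilon-s^2/\epsilon$, this gives the first pair of bounds. The second pair follows by expanding $(zI-sA)^*(zI-sA)$. Also, the $\mathbf H_\infty$ norm of $(zI-sA)^{-1}$ is $1/d(sA)$. Taking $s$ to be a small multiple of $\delta$ in (4.3), we see that an algorithm for any of these quantities gives one for $r(A)$ with the same time bound.

If $\omega=2$, no such algorithm exists. Distinguishing the zero matrix from a matrix with a single unit entry in the band requires reading $\Omega(n^{1+\beta})$ entries.

If $\omega>2$, choose the bilinear algorithm so that $w-\omega<\frac12\min(\kappa,\beta(\omega-2))$. For $\beta=1$, take $m=1$ and $b=N$. For $\beta<1$, put $b=\lfloor m^{w\beta/(1-\beta)}/4\rfloor$, where $m$ is the least power of $s_0$ for which $mb\ge N$. Pad the graph with isolated vertices and apply Theorem 4.1. We have

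$$n\ge N,\qquad4b\le n^\beta=O(b),\qquad nb^{w-1}=4(mb)^w=O(N^w).$$

Up to logarithmic factors, the construction takes time $nb=O(N^{w-\beta(\omega-2)})$. The assumed algorithm takes time $O(nb^{w-1}n^{-\kappa})=O(N^{w-\kappa})$. Both exponents are below $\omega$. □

## 5. Concluding remarks

If triangle detection has exponent $\omega$, Corollaries 3.3 and 4.2 show that high-accuracy computation of either radius at bandwidth $n^\beta$ has exponent exactly $1+\beta(\omega-1)$, for every $0<\beta\le1$. The lower bound concerns inverse polynomial accuracy. It does not exclude faster methods at fixed accuracy, or for narrower classes such as matrices with a planar graph.

Algorithm 2.5 has not been implemented. Its tolerances were chosen to keep the proofs short, and the powers of $\log(n/\delta)$ in its cost and working precision are large. Whether a variant in fixed precision can outperform the level-set methods at practical sizes remains to be seen.
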